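# Index Policies for Adversarial Bandits: Optimal Regret without Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandits in which the learner may not use the probabilities with which it plays. Zimmert and Marinov (2024) gave an algorithm that never divides a loss by such a probability, but its update still reads the whole sampling distribution. We ask for an *index policy*: each arm computes a score from its own observations, its own coins and the clock, and the action with the smallest score is played.

We give an index that has no parameters and does not know the number of arms $K$ or the horizon $T$. Its regret is $O(\sqrt{KT})$ against adversarial losses and $O(\sum_{i\ne i^*}\log(T)/\Delta_i)$ against stochastic losses, and it can be made incentive-compatible. The same index has adversarial regret $O(\sqrt{mKT})$ and logarithmic stochastic regret on every matroid of rank $m$. A second index handles arbitrary combinatorial action sets that are drawn from an unknown distribution and never revealed. With one linear optimization per round, it has regret $\tilde O(m\sqrt{KT})$ in general and $\tilde O(\sqrt{mKT})$ for matroids. Both indices carry the last observed loss forward and let it fade.

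## 1 Introduction

The classical solutions of the stochastic bandit problem are index policies. In the Gittins rule, UCB and Thompson sampling, every arm turns its own observations into a score, and the best score wins. The standard adversarial algorithms instead maintain a joint distribution over the arms. They divide each observed loss by its *propensity*, the probability with which the arm was played.

Zimmert and Marinov (2024) questioned this step while studying incentive-compatible bandits. Their LB-Prod feeds raw losses into a multiplicative update and has regret $O(\sqrt{KT\log T})$. It still depends on propensities: it linearizes importance-weighted mirror descent, and each update reads all $K$ probabilities. Their best-of-both-worlds algorithm, TS-Prod, divides by the square root of the propensity. Geometric resampling (Neu and Bartók, 2016) avoids computing propensities, but it reruns the decision rule to sample their inverses. None of these options is open to a learner that only hands scores to another system, which then chooses under constraints that the learner cannot see.

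We show that optimal learning needs no access to propensities. Our contributions are the following.

1. We give a parameter-free index policy with optimal regret, up to constants, in both the adversarial and the stochastic regime (Theorem 2). To our knowledge it is the first such index policy. After randomized rounding it is also incentive-compatible.
2. We show that this index, unchanged, has regret $O(\sqrt{mKT})$ and logarithmic stochastic regret on every matroid. For perturbed-leader algorithms, we know of earlier results of this kind only for uniform matroids, even when importance weights are allowed.
3. We obtain $\tilde O(\sqrt T)$ regret for semi-bandits whose random action sets are hidden (Theorem 1). The earlier $\sqrt T$ bounds that we know of require observing the sets. The same algorithm has a first-order bound, and polylogarithmic stochastic regret on every fixed action set.

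## 2 Problem setting and related work

### 2.1 Adversarial semi-bandits with hidden action sets

There are $K$ arms. We identify sets of arms with vectors in $\{0,1\}^K$. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary chooses $\ell_t\in[0,1]^K$, possibly depending on earlier rounds.
2. The learner submits an index vector $I_t\in\mathbb R^K$.
3. A nonempty set $\mathcal A_t\subseteq\{0,1\}^K$ is drawn independently from a fixed unknown distribution, and $A_t\in\arg\min_{a\in\mathcal A_t}\langle a,I_t\rangle$ is played.
4. The learner observes $A_t$ and the losses $\ell_{t,i}$ for $i\in A_t$. It does not observe $\mathcal A_t$.

We measure the pseudo-regret against all maps $\sigma$ with $\sigma(\mathcal A)\in\mathcal A$:
$$\mathrm{Reg}=\max_\sigma\ \mathbb E\sum_{t=1}^T\langle A_t-\sigma(\mathcal A_t),\ell_t\rangle .$$
Multi-armed bandits are the case $\mathcal A_t=\{e_1,\dots,e_K\}$. We write $\mathbb E_t$ for the expectation given $\ell_t$ and all earlier rounds. The propensities $p_t=\mathbb E_t[A_t]$ appear only in the analysis.

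Every action contains at most $m\le K$ arms. We let $\kappa\ge1$ bound the $\ell_1$-length of every edge of every polytope $\mathrm{conv}(\mathcal A_t)$. One can always take $\kappa=2m$. If each $\mathcal A_t$ is the set of bases of a matroid, one can take $\kappa=2$ (Gelfand et al., 1987). This covers sleeping bandits, top-$m$ selection among available arms, and spanning forests of a random graph.

For fixed sets, the worst-case minimax regret is $\Theta(\sqrt{mKT})$ when $2m\le K\le T$ (Audibert et al., 2014). Random action sets go back to Kanade et al. (2009). Table 1 lists the closest results.

| Action sets | Reference | Regret |
|---|---|---|
| Fixed, resampling allowed | Neu and Bartók (2016) | $\tilde O(m\sqrt{KT})$ |
| Random, observed | Neu and Valko (2014) | $\tilde O((mKT)^{2/3})$ |
| Random, observed, $m=1$ | Schneider and Zimmert (2023) | $\tilde O(\sqrt{KT})$ |
| Random, observed, total loss only | van Erven et al. (2025) | $\tilde O(\mathrm{poly}(K)\sqrt T)$ |
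| Random, hidden | Theorem 1 | $\tilde O(\sqrt{\kappa mKT})$ |

*Table 1: Efficient algorithms for adversarial losses.*

### 2.2 Index policies

A learner is an *index policy* if $I_{t,i}$ depends only on $t$, the private coins of arm $i$, and the times and losses of its earlier plays. An arm sees no other index and no other loss, so it can neither compute nor resample its propensity.

Using elapsed time or counts in place of probabilities is not our idea. Neu and Valko (2014) reuse an arm's last observation while it is unavailable, although they handle the learner's own choices by resampling. Two recent papers on adversarial MDPs, where visitation probabilities are unknown, are also close in spirit. Kulkarni et al. (2026) delay the use of observed losses, and Levy et al. (2026) normalize by visit counts over blocks of episodes. Both obtain $\sqrt T$ regret up to logarithms. The last observed loss also serves as a hint inside importance-weighted estimators (Wei and Luo, 2018). What is new here is the two fading rules and their guarantees.

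We use the be-the-leader inequality (Kalai and Vempala, 2005). If $a_t$ minimizes $\langle a,v_1+\dots+v_t\rangle$ over a fixed set for each $t$, then every $a$ in that set satisfies
$$\sum_t\langle a_t,v_t\rangle\le\sum_t\langle a,v_t\rangle. \tag{1}$$
We apply it to a *ghost sample*. This means that we fix the whole run and draw one further independent copy of the noise and the action set. Let $a_t$ be the action that the rule of round $t$ selects on this copy. The mean of $a_t$ over the copy is $p_t$.

### 2.3 Incentive-compatible online learning

In the model of Freeman et al. (2020), the arms are experts. The selected expert makes a report, which is scored by a proper loss, and it wants to maximize its probability of being selected in the next round. Truthful reporting is optimal whenever that probability is a decreasing affine function of the loss. Zimmert and Marinov (2024) use the same criterion.

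### 2.4 Best of both worlds

In the *stochastic regime*, the action set $\mathcal A$ is fixed, the losses are i.i.d. with mean $\mu$, and there is a unique optimal action $a^*$. The gap of arm $i$ is
$$\Delta_i=\min\{\langle a-a^*,\mu\rangle: a\in\mathcal A,\ a_i\ne a_i^*\},$$
with $\min\emptyset=\infty$. We write $\Delta_{\min}=\min_i\Delta_i$.

Regularized-leader algorithms adapt to this regime by a self-bounding argument (Zimmert and Seldin, 2021; Zimmert et al., 2019), which we also use. Perturbed leaders with heavy-tailed noise do so for bandits (Honda et al., 2023; Lee et al., 2024), and have been analyzed for top-$m$ selection (Zhan et al., 2025; Chen and Honda, 2025). These algorithms use exact or resampled importance weights.

## 3 Hidden action sets with Logit-Fade

Let $T\ge4$, and set
$$\delta=1/T,\qquad \Lambda=\ln(T+1),\qquad D=4\kappa\Lambda .$$
The noise is
$$\xi=\frac1\Lambda\ln\frac{U+\delta}{1-U+\delta},\qquad U\sim\mathrm{Uniform}[0,1].$$
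It has mean zero and lies in $[-1,1]$. Each arm splits its last observed loss into a retained part $y_t$ and a faded part $d_t$. The retained part is added to the centre of the index, and the faded part to its width.

> **Algorithm 1: Logit-Fade** (run separately by each arm)
>
> Set $y_0=d_0=Y_0=0$ and $S_0=D$. For $t=1,\dots,T$:
> 1. Draw $\xi_t$ and submit $I_t=Y_{t-1}+S_{t-1}\xi_t$. Let $\gamma_t=D/S_{t-1}$.
> 2. If the arm is played, set $y_t=\ell_t$ and $d_t=0$.
> 3. Otherwise, set $y_t=(1-\gamma_t)y_{t-1}$ and $d_t=d_{t-1}+\gamma_ty_{t-1}$.
> 4. Set $Y_t=Y_{t-1}+y_t$ and $S_t=S_{t-1}+d_t$.

Let $V_i=\sum_{t<T}\ell_{t,i}A_{t,i}(1-A_{t+1,i})$ be the loss that arm $i$ incurs in the rounds just before it is dropped.

**Theorem 1.** *For every distribution of action sets and every adversary, Logit-Fade satisfies*
$$\mathrm{Reg}\le 7\sqrt\kappa\,\Lambda\sum_{i=1}^K\sqrt{\mathbb E V_i}+5\kappa m\Lambda+K. \tag{2}$$
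*Consequently:*

- *(a) $\mathrm{Reg}=O(\sqrt{\kappa mKT}\log T)$.*
- *(b) $\mathrm{Reg}=O(\sqrt{\kappa KL^*}\log T+\kappa K\log^2T)$, where $L^*$ is the expected total loss of the best map $\sigma$.*
- *(c) In the stochastic regime, $\mathrm{Reg}\le49\kappa^2\Lambda^2\sum_i\Delta_i^{-1}+10\kappa m\Lambda+2K$.*

For hidden random matroids, (a) matches the worst-case lower bound for known sets up to the factor $\log T$.

### 3.1 Analysis of Logit-Fade

The three lemmas concern a single arm, so we drop its subscript and write $x_t=A_{t,i}$. We have $y_t,d_t\ge0$ and $y_t+d_t\le1$. Hence $D\le S_t\le D+T$. Since $D,T\ge4$, this gives $2\delta\le\gamma_t\le1$.

Define the smoothed odds against being played by
$$r_t=\frac{1-p_t+\delta}{p_t+\delta}.$$

**Lemma 1.** *For $t\ge2$, on every history, $r_t\le e^{\gamma_t/2}r_{t-1}$.*

*Proof.* Let $H$ be the distribution function of $\xi$. On $[-1,1]$,
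$$\Lambda z=\ln(H(z)+\delta)-\ln(1-H(z)+\delta).$$
The first logarithm increases and the second decreases. Both are constant on either side of this interval, so both are $\Lambda$-Lipschitz on $\mathbb R$.

Evaluate rounds $t-1$ and $t$ on the same ghost sample. Every arm's index changes by $|y_{t-1}+d_{t-1}\xi|\le1$. By Lemma 8 in the appendix, our arm is played when its index is below a threshold $\tau_t$. This threshold does not depend on the arm's own noise, and it moves by at most $\kappa-1$ between the two rounds. With $v=(\tau_t-Y_{t-1})/S_{t-1}$, we get
$$p_t=\mathbb E H(v),\qquad p_{t-1}\le\mathbb E H(v+\kappa/S_{t-1}),$$
where the expectations are over the ghost sample. Since $\kappa\Lambda/S_{t-1}=\gamma_t/4$,
$$p_{t-1}+\delta\le e^{\gamma_t/4}(p_t+\delta),\qquad 1-p_{t-1}+\delta\ge e^{-\gamma_t/4}(1-p_t+\delta).$$
Dividing these inequalities proves the claim. ∎

The next lemma takes the place of unbiasedness.

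**Lemma 2.** $\mathbb E Y_T\le\mathbb E\sum_t\ell_t+1$.

*Proof.* Put $\tilde y_t=(1-\gamma_t)y_{t-1}$, so that $y_t=x_t\ell_t+(1-x_t)\tilde y_t$. Using $1-p_t-r_tp_t=\delta(r_t-1)$,
$$\mathbb E_t\big[y_t-\ell_t+r_t(y_t-\tilde y_t)\big]=\delta(r_t-1)(\tilde y_t-\ell_t)\le\delta r_t\tilde y_t+\delta .$$
Lemma 1 and $\delta\le\gamma_t/2$ give $(1+\delta)r_t\tilde y_t\le r_{t-1}y_{t-1}$, where both sides are read as zero for $t=1$. Therefore
$$\mathbb E[y_t-\ell_t]\le\delta+\mathbb E[r_{t-1}y_{t-1}-r_ty_t].$$
Summing over $t$ proves the claim. ∎

The cost of fading is bounded along every sample path.

**Lemma 3.** $\sum_tx_t\ell_t\le\sum_tx_t(y_{t-1}-d_{t-1})+7\Lambda\sqrt{\kappa V}+1$.

*Proof.* Let $f_t=(1-x_t)\gamma_ty_{t-1}$ and $F=\sum_tf_t$. The updates read
$$x_t(\ell_t-y_{t-1})=y_t-y_{t-1}+f_t,\qquad x_td_{t-1}=d_{t-1}-d_t+f_t .$$
Adding these and summing over $t$ gives $\sum_tx_t(\ell_t-y_{t-1}+d_{t-1})\le1+2F$.

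Nothing fades before the first play. Consider a later maximal run $J$ of rounds without a play, and let $\ell_J$ be the loss observed just before it. The value of $d$ just before the run is zero, and for $t\in J$,
$$d_t^2-d_{t-1}^2\le2d_t\gamma_ty_{t-1}\le2D\ell_J\,\frac{d_t}{S_{t-1}} .$$
The final values of $d$ over all runs sum to $F$, and the losses $\ell_J$ sum to $V$. Cauchy–Schwarz yields
$$F^2\le2DV\sum_t\frac{d_t}{S_{t-1}}.$$
Since $S_t\le\frac54S_{t-1}$, the last sum is at most $\frac54\ln(S_T/S_0)\le\frac54\Lambda$. Hence $2F\le2\Lambda\sqrt{10\kappa V}\le7\Lambda\sqrt{\kappa V}$. ∎

**Proof of Theorem 1.** Fix $\sigma$ and let $u=\mathbb E\,\sigma(\mathcal A)$. Then $u\ge0$ and $\|u\|_1\le m$.

On a ghost sample $(\xi,\mathcal A)$, the index vector of round $t$ is $v_1+\dots+v_t$. Here $v_1=D\xi$, and $v_{t,i}=y_{t-1,i}+d_{t-1,i}\xi_i$ for $t\ge2$. Apply (1) with comparator $\sigma(\mathcal A)$ and average over the ghost sample. Using $\xi_i\ge-1$ on the left and $\mathbb E\xi=0$ on the right,
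$$\sum_t\langle p_t,y_{t-1}-d_{t-1}\rangle-Dm\le\langle u,Y_{T-1}\rangle\le\langle u,Y_T\rangle .$$
Under the expectation we may replace $p_t$ by $A_t$. Lemmas 2 and 3 then give
$$\mathbb E\sum_t\langle A_t-u,\ell_t\rangle\le(D+1)m+K+7\sqrt\kappa\,\Lambda\sum_i\mathbb E\sqrt{V_i}.$$
The left side is the regret against $\sigma$, because $\mathcal A_t$ is independent of $\ell_t$. Jensen's inequality proves (2).

For (a), use $\sum_iV_i\le mT$ and Cauchy–Schwarz. The additive terms are absorbed by means of $\mathrm{Reg}\le mT$ and $\min\{mT,b\}\le\sqrt{mTb}$.

For (b), use $\sum_i\mathbb EV_i\le L^*+\mathrm{Reg}$ and solve the resulting quadratic inequality.

For (c), let $n_i=\mathbb E\sum_t|A_{t,i}-a_i^*|$. Then $\mathbb EV_i\le n_i$, and Lemma 9 in the appendix gives $\mathrm{Reg}\ge\kappa^{-1}\sum_i\Delta_in_i$. Subtract this from twice (2), and use
$$14\Lambda\sqrt{\kappa n_i}-\Delta_in_i/\kappa\le49\kappa^2\Lambda^2/\Delta_i. \qquad ∎$$

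### 3.2 Intuition of Logit-Fade

If an arm were played with a constant probability $p$, each observation would be carried forward for $1/p$ rounds on average. The passage of time would then supply the correct weight. A bias appears when $p$ falls after an observation, because that observation is held for too long.

The arm does not know $p$, but its own noise limits how quickly $p$ can fall. Fading at that rate removes the bias. This plays the role of implicit exploration (Kocák et al., 2014) and of the loss shift of Zimmert and Marinov (2024).

## 4 Optimal best of both worlds with Pareto-Fade

We now remove the extra logarithms and all parameters. In this section $\mathcal A$ is the set of bases of a fixed matroid of rank $m$, which the arms need not know. Arms that lie in no basis are never played, so we assume that there are none.

The noise is $Z=U^{-1/2}$ with $U$ uniform on $[0,1]$. It has density $2z^{-3}$ on $[1,\infty)$. For $s\le t$, define
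$$u_{s,t}=3(\sqrt t-\sqrt s),\qquad c_{s,t}(z)=(1+u_{s,t}/z)^{-3}.$$

> **Algorithm 2: Pareto-Fade** (run separately by each arm)
>
> Set $Y_0=0$. For $t=1,2,\dots$:
> 1. If the arm has never been played, set $y_t=0$. Otherwise, let $s<t$ be its last play and set $y_t=\ell_s\,c_{s,t}(Z_s)$.
> 2. Set $Y_t=Y_{t-1}+y_t$.
> 3. Draw $Z_t$ and submit $I_t=Y_t-\sqrt t\,Z_t$.

Besides the clock, an arm stores the four numbers $Y_t$, $s$, $\ell_s$ and $Z_s$.

**Theorem 2.** *For every matroid, every adversary and every $T\ge2$, Pareto-Fade has $\mathrm{Reg}=O(\sqrt{mKT})$. In the stochastic regime it has*
$$\mathrm{Reg}=O\Big(\sum_{j\notin a^*}\frac{\log T}{\Delta_j}+\frac{m^2}{\Delta_{\min}}\Big).$$
*The constants are absolute. For multi-armed bandits, the bounds are $O(\sqrt{KT})$ and $O(\sum_{j\ne i^*}\log(T)/\Delta_j)$.*

The first bound matches the minimax lower bound. The leading term of the second cannot be improved in general (Lai and Robbins, 1985; Kveton et al., 2014).

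### 4.1 Analysis of Pareto-Fade

Put $\theta_t=Y_t/\sqrt t$. This vector is determined before round $t$, and $A_t$ is the minimum basis for the weights $\theta_t-Z_t$. Write $\mathrm{cl}$ for the matroid closure. The weights are almost surely distinct, so the greedy algorithm gives
$$i\in A_t\iff i\notin\mathrm{cl}\{k\ne i:\theta_{t,k}-Z_{t,k}<\theta_{t,i}-Z_{t,i}\}. \tag{3}$$
Thus arm $i$ is played when $Z_{t,i}$ exceeds a threshold $\tau_{t,i}\in[-\infty,\infty)$, which is determined by $\theta_t$ and the noise of the other arms. If every difference $\theta_i-\theta_k$ moves by at most $u$, then so does the threshold.

For a single arm we again drop the subscript. We use the notation
$$q_{s,t}=\mathbb E_s[x_sc_{s,t}(Z_s)],\qquad h_s=\mathbb E_s[Z_s^{-1}\mid x_s=1],\qquad N_{s,t}=\prod_{n=s+1}^t(1-x_n).$$
Also let $\eta_s=u_{s,s+1}$. This sequence decreases and satisfies $\eta_s\le\min\{\frac54,\frac3{2\sqrt s}\}$.

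The first lemma shows that the fading factor certifies a lower bound on all future propensities.

**Lemma 4.** *For $s\le t$, on every history,*
$$p_t\ge\mathbb P(Z>\tau_s+u_{s,t})\ge q_{s,t},$$
*where the probability is over a ghost sample.*

*Proof.* All imputed losses lie in $[0,1]$. Hence every coordinate of $\theta_t-\theta_s$ lies in the interval
$$\big[-s(s^{-1/2}-t^{-1/2}),\ (t-s)t^{-1/2}\big].$$
Its length is $(\sqrt t-\sqrt s)(1+2\sqrt{s/t})\le u_{s,t}$. So $\tau_t\le\tau_s+u_{s,t}$ on a ghost sample, which gives the first inequality.

For any fixed $\tau$ and any $u\ge0$,
$$\mathbb P(Z>\tau+u)\ge\int_{\max\{\tau,1\}}^\infty\frac{2\,dz}{(z+u)^3}=\mathbb E\big[\mathbb I(Z>\tau)(1+u/Z)^{-3}\big].$$
Averaging over $\tau_s$ gives the second. ∎

Since $q_{s,n}$ is determined before round $s$, successive conditioning yields
$$\mathbb E_{s+1}N_{s,t}\le\prod_{n=s+1}^t(1-q_{s,n}). \tag{4}$$
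We combine this with the telescoping bound
$$\sum_tb_t\prod_{n<t}(1-b_n)\le1\qquad\text{for any sequence }b_n\in[0,1]. \tag{5}$$

**Lemma 5.** *For every arm,*
$$\mathbb E\sum_tx_t(\ell_t-y_t)\le\mathbb P(\text{the arm is played by round }T)+9\sum_t\frac{\mathbb Eh_t}{\sqrt t}.$$

*Proof.* Pair the loss at each play $s$ with the imputed loss at the next play $t$. Their difference is $\ell_s(1-c_{s,t}(Z_s))$. The loss at the last play is unpaired and is at most one.

For $n\ge s$ we have $c_{s,n}(z)-c_{s,n+1}(z)\le3\eta_sc_{s,n}(z)/z$. So the contribution of a pair starting at round $s$ is at most
$$3\eta_s\sum_{n=s}^{T-1}\frac{x_sc_{s,n}(Z_s)}{Z_s}N_{s,n}.$$
The function $c_{s,n}$ increases and $1/z$ decreases. Chebyshev's association inequality, applied conditionally on $x_s=1$, gives $\mathbb E_s[x_sc_{s,n}(Z_s)/Z_s]\le h_sq_{s,n}$. By (4) and (5), the expected contribution is at most
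$$3\eta_sh_s\sum_{n\ge s}q_{s,n}\prod_{k=s+1}^n(1-q_{s,k})\le6\eta_sh_s\le\frac{9h_s}{\sqrt s}. \qquad ∎$$

Fix a comparator basis $a^*$, and let $\omega_t=\min\{1,\sum_{j\notin a^*}p_{t,j}\}$. Any other basis contains an arm outside $a^*$, so $\omega_t$ bounds the conditional probability that $A_t\ne a^*$. The next two lemmas are proved in Appendix B.

**Lemma 6.** *For every arm in $a^*$,*
$$\mathbb E\sum_t(1-x_t)(y_t-\ell_t)\le800\sum_t\frac{\mathbb E\omega_t}{\sqrt t}.$$

The quantity $h_t$ is the counterpart of the stability term of perturbed-leader algorithms (Abernethy et al., 2015). We control its sum over the arms on every matroid.

**Lemma 7.** *Order the arms so that $\theta_1\le\dots\le\theta_K$, and let $B$ be the greedy basis in this order. Let $A$ be the minimum basis for $\theta-Z$, and put $p_j=\mathbb P(j\in A)$ and $h_j=\mathbb E[Z_j^{-1}\mid j\in A]$. Then*
$$\sum_{j\notin B}h_j\le72\sum_{j\notin B}\sqrt{p_j}.$$

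**Proof of Theorem 2.** We decompose the regret of round $t$ as
$$\langle A_t-a^*,\ell_t\rangle=\langle A_t-a^*,y_t\rangle+\sum_{j\notin a^*}A_{t,j}(\ell_{t,j}-y_{t,j})+\sum_{i\in a^*}(1-A_{t,i})(y_{t,i}-\ell_{t,i}).$$

In the first term, $y_t$ is determined before round $t$, so we may replace $A_t$ by $p_t$. Apply (1) on a ghost sample with $v_t=y_t-(\sqrt t-\sqrt{t-1})Z$. Since $Z=U^{-1/2}$, every event $E$ satisfies
$$\mathbb E[Z\,\mathbb I(E)]\le2\sqrt{\mathbb P(E)}. \tag{6}$$
Together with $\langle a_t-a^*,Z\rangle\le\sum_{j\notin a^*}a_{t,j}Z_j$, this gives
$$\sum_t\langle p_t-a^*,y_t\rangle\le\sum_t\frac2{\sqrt t}\sum_{j\notin a^*}\sqrt{p_{t,j}}.$$

Lemmas 5 and 6 bound the other two terms. To eliminate $h_{t,j}$, we show that
$$\sum_{j\notin a^*}h_{t,j}\le72\sum_{j\notin a^*}\sqrt{p_{t,j}}+146\,m\,\omega_t .$$
If the greedy basis $B$ of $\theta_t$ equals $a^*$, this follows from Lemma 7. Otherwise, replacing $B$ by $a^*$ on both sides of Lemma 7 costs at most $73m$, because $h_{t,j},p_{t,j}\le1$. In that case $\langle B-a^*,\theta_t\rangle\le0$, while $\langle B-a^*,Z_t\rangle$ has a symmetric continuous law. So $B$ strictly beats $a^*$ with probability at least $1/2$, and $\omega_t\ge1/2$.

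Collecting the terms, for an absolute constant $C$,
$$\mathbb E\sum_t\langle A_t-a^*,\ell_t\rangle\le\min\{K-m,mT\}+C\sum_t\frac1{\sqrt t}\,\mathbb E\Big[\sum_{j\notin a^*}\sqrt{p_{t,j}}+m\,\omega_t\Big]. \tag{7}$$

*Adversarial losses.* The bracket in (7) is at most $2\sqrt{mK}$, and the first term is at most $\sqrt{mKT}$. This proves the first bound.

*Stochastic losses.* Take $a^*$ optimal. Lemma 9 with $\kappa=2$ gives
$$\mathrm{Reg}\ge\frac14\sum_t\mathbb E\Big[\sum_{j\notin a^*}\Delta_jp_{t,j}+\Delta_{\min}\omega_t\Big].$$
Subtract this from twice (7). The resulting terms satisfy
$$2C\sqrt{\frac pt}-\frac{\Delta_jp}4\le\frac{4C^2}{t\Delta_j},\qquad \sum_t\Big(\frac{2Cm}{\sqrt t}-\frac{\Delta_{\min}}4\Big)_+\le\frac{32C^2m^2}{\Delta_{\min}}.$$
Finally, each $j\notin a^*$ can enter $a^*$ by a single exchange, so $\Delta_j\le1$ and $K-m\le\sum_{j\notin a^*}\Delta_j^{-1}$. This proves the second bound. ∎

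### 4.2 Intuition of Pareto-Fade

Logit-Fade guards against the fastest possible fall of a propensity. Pareto-Fade also uses the noise with which the arm last won. An arm that needed a large $Z_s$ was far in the tail of the noise distribution, where a shift of the threshold changes the probability by a small factor. Its observation may therefore fade slowly. The factor $c_{s,t}$ is the likelihood ratio of the noise under the largest possible shift.

### 4.3 Incentive compatibility

We binarize the losses, as Agrawal and Goyal (2012) do for Thompson sampling.

**Corollary 1.** *In the multi-armed bandit problem with $K\ge2$, let the played arm store a $\mathrm{Bernoulli}(\ell_{t,i})$ draw in place of $\ell_{t,i}$. Then Pareto-Fade is incentive-compatible, and Theorem 2 still holds.*

*Proof.* Let $p^0$ and $p^1$ be the next-round probabilities of the played expert when it stores $0$ and $1$. Both are determined before its report and the outcome. Storing $1$ strictly raises its index and leaves the other indices unchanged. The difference between its index and the smallest other index has full support, so $p^1<p^0$. Its next-round probability is therefore $p^0-(p^0-p^1)\ell_{t,i}$, which is decreasing and affine in the loss.

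For the regret, imagine that all coordinates of $\ell_t$ are rounded before the noise is drawn. This is an admissible loss sequence with the same expected regret. In the stochastic regime it also has the same gaps. ∎

## 5 Discussion

Optimal adversarial regret, adaptation to stochastic losses and incentive compatibility can be obtained together by an index policy, without computing or resampling any propensity. Since the indices never inspect the action set, the approach also applies when another system makes the final choice.

Several gaps remain. For general action sets, Theorem 1 exceeds the minimax rate for known sets by a factor $\sqrt\kappa\log T$, and we do not know whether hidden sets force any part of this factor. Our bounds concern pseudo-regret, and we have not optimized the constants in Theorem 2. The stochastic bounds assume a fixed action set with a unique optimum. Corollary 1 covers myopic experts who are selected one at a time.

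## References

- J. Abernethy, C. Lee, A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- S. Agrawal, N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- B. Chen, J. Honda. Note on follow-the-perturbed-leader in combinatorial semi-bandit problems. Preprint, 2025.
- T. van Erven, J. Mayo, J. Olkhovskaya, C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. Preprint, 2025.
- R. Freeman, D. Pennock, C. Podimata, J. Wortman Vaughan. No-regret and incentive-compatible online learning. ICML, 2020.
- I. Gelfand, M. Goresky, R. MacPherson, V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 1987.
- J. Honda, S. Ito, T. Tsuchiya. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. ALT, 2023.
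- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- V. Kanade, H. B. McMahan, B. Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. AISTATS, 2009.
- D. Karger, P. Klein, R. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *JACM*, 1995.
- T. Kocák, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. NeurIPS, 2014.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
- B. Kveton, Z. Wen, A. Ashkan, H. Eydgahi, B. Eriksson. Matroid bandits: fast combinatorial optimization with learning. UAI, 2014.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
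- J. Lee, J. Honda, S. Ito, M. Oh. Follow-the-perturbed-leader with Fréchet-type tail distributions: optimality in adversarial bandits and best-of-both-worlds. COLT, 2024.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
- G. Neu, G. Bartók. Importance weighting without importance weights: an efficient algorithm for combinatorial semi-bandits. *JMLR*, 2016.
- G. Neu, M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. NeurIPS, 2014.
- J. Schneider, J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. NeurIPS, 2023.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zhan et al. Follow-the-perturbed-leader approaches best-of-both-worlds for the m-set semi-bandit problems. Preprint, 2025.
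- J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.
- J. Zimmert, T. V. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480, 2024.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Technical Lemmas

**Lemma 8.** *Fix $\mathcal A$ and an arm $i$. There is a threshold $\tau(w_{-i})$ such that every minimizer of $\langle a,w\rangle$ over $\mathcal A$ contains $i$ if $w_i<\tau$, and none does if $w_i>\tau$. The threshold is either identically $\pm\infty$ or $(\kappa-1)$-Lipschitz in the $\ell_\infty$ norm.*

*Proof.* If all actions agree in coordinate $i$, take $\tau=\pm\infty$. Otherwise let
$$\tau(w_{-i})=\min_{a:\,a_i=0}\langle a_{-i},w_{-i}\rangle-\min_{a:\,a_i=1}\langle a_{-i},w_{-i}\rangle .$$
This function is continuous and piecewise linear. Outside finitely many hyperplanes, the two minimizers $a^0$ and $a^1$ are unique. At $w_i=\tau$ they are the only optimal actions, so they span an edge of $\mathrm{conv}(\mathcal A)$. The gradient $(a^0-a^1)_{-i}$ therefore has $\ell_1$-norm at most $\kappa-1$. ∎

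**Lemma 9.** *In the stochastic regime, every $a\in\mathcal A$ satisfies*
$$\langle a-a^*,\mu\rangle\ge\frac1\kappa\sum_{i:\,a_i\ne a_i^*}\Delta_i .$$

*Proof.* The edges at a vertex generate its tangent cone. Hence $a-a^*=\sum_b\lambda_b(b-a^*)$ with $\lambda_b\ge0$, where $b$ ranges over the neighbours of $a^*$.

The claim holds for each neighbour $b$: it differs from $a^*$ in at most $\kappa$ coordinates, and its gap is at least $\Delta_i$ for each of them. For fixed $i$, the nonzero numbers $b_i-a_i^*$ all have the same sign, so $|a_i-a_i^*|=\sum_b\lambda_b|b_i-a_i^*|$. Summing the inequalities for the neighbours with weights $\lambda_b$ proves the claim. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Lemma 6

Let $i\in a^*$. Grouping the imputed losses by the observation from which they come,
$$\sum_t(1-x_t)(y_t-\ell_t)=\sum_s\ell_sW_s,\qquad W_s=x_s\sum_{t=s+1}^Tc_{s,t}(Z_s)N_{s,t}-(1-x_s).$$
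It suffices to show $\mathbb E_sW_s\le800\,\omega_s/\sqrt s$.

On a ghost sample, let $\varepsilon_s=\mathbb P(\tau_s<Z_i\le\tau_s+\eta_s)$. The first inequality of Lemma 4 gives $p_{s+1}\ge p_s-\varepsilon_s$. Using the second inequality for the later rounds,
$$\mathbb E_sW_s\le(1-p_s+\varepsilon_s)\sum_{t>s}q_{s,t}\prod_{n=s+2}^t(1-q_{s,n})-(1-p_s).$$
For $z\ge1$ we have $c_{s,t}(z)\le(1+\eta_s)^3c_{s,t+1}(z)$, and hence $q_{s,t}\le(1+\eta_s)^3q_{s,t+1}$. By (5), the sum is at most $(1+\eta_s)^3$. Since $\eta_s\le5/4$ and $1-p_s\le\omega_s$,
$$\mathbb E_sW_s\le9\eta_s\omega_s+12\varepsilon_s .$$

It remains to bound $\varepsilon_s$. The noise density is at most $2$ and vanishes below $1$, so
$$\varepsilon_s\le2\eta_s\,\mathbb P(\tau_s>-1).$$
Now raise $\theta_{s,i}$ by $3$. On the event $\{\tau_s>-1,\ Z_i\le2\}$, which has probability $\frac34\mathbb P(\tau_s>-1)$, the new minimum basis omits $i$. It therefore contains an arm outside $a^*$.

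This modification moves every threshold by at most $3$, and $\mathbb P(Z>z-3)\le16\,\mathbb P(Z>z)$ for all $z$. Consequently
$$\tfrac34\,\mathbb P(\tau_s>-1)\le16\sum_{j\notin a^*}p_{s,j}.$$
Thus $\varepsilon_s\le43\eta_s\omega_s$, and $\mathbb E_sW_s\le525\eta_s\omega_s\le800\,\omega_s/\sqrt s$. ∎

### B.2 Proof of Lemma 7

For $z\ge1$, define
$$E_j(z)=\{k\ne j:\theta_k-Z_k<\theta_j-z\},\qquad G_j(z)=\mathbb P\big(j\notin\mathrm{cl}\,E_j(z)\big).$$
By (3), $G_j(z)$ is the probability that $j\in A$ given $Z_j=z$. It is nondecreasing in $z$.

For a given $z$, also define
$$L_j=\{k:\theta_k\le\theta_j-z\},\qquad R=\{k:Z_k>2z\},\qquad R_j=\{k\in R:k<j\},$$
and let $\beta_j(z)=\mathbb P(j\notin\mathrm{cl}(L_j\cup R_j))$.

**Step 1: $G_j(z)\le G_j(2z)\,\beta_j(z)$.** Let $R_j'$ be an independent copy of $R_j$. We claim that $E_j(z)$ stochastically dominates $E_j(2z)\cup L_j\cup R_j'$. Both sets have independent coordinates, so we compare one arm $k$ at a time.

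- If $k>j$, use $E_j(2z)\subseteq E_j(z)$.
- If $k<j$, put $b=\theta_j-\theta_k\ge0$. When $z-b\le1$, which includes the case $k\in L_j$, arm $k$ lies in $E_j(z)$ almost surely.
- If $k<j$ and $z-b>1$, the noise density is decreasing on the relevant range, so
$$\mathbb P(k\in E_j(z))-\mathbb P(k\in E_j(2z))=\frac1{(z-b)^2}-\frac1{(2z-b)^2}\ge\frac3{4z^2}\ge\mathbb P(k\in R_j').$$

This proves the domination. If a union does not span $j$, then neither of its parts does. Step 1 follows because $E_j(2z)$ and $L_j\cup R_j'$ are independent.

**Step 2: reduction to counting.** Monotonicity gives $p_j\ge\mathbb P(Z_j>2z)\,G_j(2z)$, that is, $G_j(2z)\le4z^2p_j$. Therefore
$$h_j=\frac1{p_j}\int_1^\infty\frac{2G_j(z)}{z^4}\,dz\le8\int_1^\infty\frac{\beta_j(z)}{z^2}\,dz .$$
Let
$$J_z=\{j\notin B:\ Z_j>3z,\ j\notin\mathrm{cl}(L_j\cup R_j)\}.$$
Since $Z_j$ is independent of $R_j$, we have $\mathbb P(j\in J_z)=\beta_j(z)/(9z^2)$ for $j\notin B$. The same device appears in the sampling lemma of Karger et al. (1995). It gives
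$$\sum_{j\notin B}h_j\le72\int_1^\infty\mathbb E|J_z|\,dz. \tag{8}$$

**Step 3: $|J_z|\le|X_z|$, where $X_z=(R\cap A)\setminus B$.** For $j\in J_z$, put
$$U_j=L_j\cup R_j\cup(R\cap B).$$

First, $j\notin\mathrm{cl}\,U_j$. Otherwise $U_j\cup\{j\}$ contains a circuit through $j$. As $L_j\cup R_j$ does not span $j$, this circuit contains an arm larger than $j$, and all such arms of $U_j$ lie in $B$. The largest arm of the circuit is then an element of $B$ spanned by smaller arms. This contradicts the greedy choice of $B$.

Second, $j\in\mathrm{cl}(U_j\cup X_z)$. By the greedy construction of $A$, arm $j$ is spanned by the arms $k\in A$ with $\theta_k-Z_k\le\theta_j-Z_j$. If such an arm has $Z_k>2z$, it lies in $(R\cap B)\cup X_z$. Otherwise $\theta_k\le\theta_j-Z_j+2z<\theta_j-z$, and it lies in $L_j$.

Now consider
$$g(U)=\mathrm{rank}(U\cup X_z)-\mathrm{rank}(U).$$
This function takes values in $[0,|X_z|]$ and is nonincreasing in $U$ by submodularity. The two facts above say that $g(U_j\cup\{j\})=g(U_j)-1$. If $j<j'$ both lie in $J_z$, then $U_j\cup\{j\}\subseteq U_{j'}$. So $g$ drops by at least one for each element of $J_z$, which proves Step 3.

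**Conclusion.** By (8), Step 3 and (6),
$$\sum_{j\notin B}h_j\le72\,\mathbb E\int_1^\infty|X_z|\,dz\le36\,\mathbb E\sum_{k\in A\setminus B}Z_k\le72\sum_{k\notin B}\sqrt{p_k}. \qquad ∎$$
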